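\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\VC}{\mathcal{V}^{\mathrm{C}}}
\newcommand{\VE}{\mathcal{V}^{\mathrm{E}}}

\title{Variance Decay with Tree Expansion: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tree expansion can reduce the variance of policy gradients. The main theorem of Dalal, Hallak, Thoppe, Mannor and Chechik bounds this variance, for their SoftTreeMax policy at depth $d$, by an explicit multiple of $|\lambda_2|^{2(d-1)}$, where $\lambda_2$ is the second eigenvalue of the expansion chain. We prove variance decay in a few lines by comparing two independently drawn actions. The published inequality is false in the generality stated, as we show with a three-state example; its proof implicitly requires a normal transition matrix. For normal matrices we obtain the published inequality without its factor $2A^2S^2$. For arbitrary chains we obtain the claimed exponential rate, with a polynomial prefactor whose degree is optimal. Our underlying bound is tight within a factor of three for every transition matrix. The same argument applies to the exponentiated variant of the policy, whose published guarantee also needs correction.
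\end{abstract}

\section{Introduction}

Policy Gradient (PG) methods \citep{sutton} improve a policy by following a noisy estimate of the gradient of its value, so their behavior depends on the variance of that estimate \citep{greensmith}. \citet{dalal} proposed to lower the variance by building lookahead into the policy. Their SoftTreeMax policy scores an action by following it with $d-1$ steps of a fixed behavior policy. Their main result, Theorem~4.4, says that the variance then decays exponentially in $d$, at a rate set by the second eigenvalue of the behavior chain.

The only proof we know of is the original one. It bounds the variance by the Frobenius norm of a gradient matrix, derives matrix formulas for the policy and its gradient, and expands the transition matrix in left and right eigenvectors. It then cancels the stationary term and estimates the other terms factor by factor. Repeated eigenvalues are left to a Jordan decomposition that is not carried out. We ask two questions: (i) How much of this is needed? (ii) For which chains does the conclusion hold?

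Our proof rests on one observation. The score of an action is, up to a scalar, its centered distribution over the leaves of the tree. The variance is therefore controlled by the distance between the leaf distributions of two actions. Their difference is a zero-sum vector advanced $d-1$ steps by the chain, and on zero-sum vectors the chain has spectral radius $|\lambda_2|$. No stationary distribution, gradient matrix or Jordan form is needed.

The answer to (ii) is that the theorem is false as printed, so its literal statement has no proof. We prove its inequality wherever the original argument is valid, and its exponential rate for every chain.

The contributions are as follows.
(i) We give a \textbf{short, self-contained proof of variance decay}. For normal chains it improves the published constant by a factor of $2A^2S^2$ (Theorem~\ref{thm:C}).
(ii) We show that \textbf{the correction is necessary and the corrected bounds are tight} (Propositions~\ref{prop:false} and~\ref{prop:tight}).
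(iii) We \textbf{treat the exponentiated variant with the same lemma}. Its variance need not decay at all, and we give conditions under which it does (Section~\ref{sec:E}).

\section{Preliminaries}

Consider a Markov Decision Process (MDP) with $S\ge2$ states, $A$ actions, transition function $P$, rewards $r(s,a)\in[0,1]$, discount factor $\gamma\in(0,1)$ and initial distribution $\nu$. For a policy $\pi$, write $P^\pi$ for its state transition matrix, $Q^\pi$ for its action-value function, and $d_\pi^\top=(1-\gamma)\sum_{t\ge0}\gamma^t\nu^\top(P^\pi)^t$ for its discounted visitation distribution. Vectors are columns, $e_i$ is a standard basis vector, and $D(u)$ is the diagonal matrix with diagonal $u$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and we set $0^0=1$.

Fix a behavior policy $\pi_b$ and put $B=P^{\pi_b}$. List the eigenvalues of $B$, with multiplicity and by decreasing modulus, as $1=\lambda_1,\lambda_2,\dots,\lambda_S$, and put $\lambda=|\lambda_2|$. As in \citet{dalal}, $B$ is irreducible and aperiodic, so $\lambda<1$. Define
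\[
H=\{v\in\mathbb{C}^S:\ones^\top v=0\},\qquad T=B^\top|_H .
\]
The matrix $B^\top$ preserves the sum of coordinates. It therefore maps $H$ into itself and acts as the identity on the one-dimensional quotient $\mathbb{C}^S/H$. Hence \emph{the eigenvalues of $T$ are $\lambda_2,\dots,\lambda_S$}. Since $B$ is stochastic, we also have $\|Tv\|_1\le\|v\|_1$.

No coordinate of a real zero-sum vector exceeds half its $\ell_1$ norm in absolute value. Thus any two probability vectors $u,u'$ satisfy
\begin{equation}\label{eq:norms}
\|u-u'\|^2\le\tfrac12\|u-u'\|_1^2\le2 .
\end{equation}

\subsection{Policy Gradient}

For a parametric policy $\pi_\theta$, the PG estimator and its variance are
\[
X=\nabla_\theta\log\pi_\theta(a|s)\,Q(s,a),\qquad \Var(X)=\bE\|X-\bE X\|^2,
\]
where $s\sim d_{\pi_\theta}$ and $a\sim\pi_\theta(\cdot|s)$. We allow any function $Q$ with $|Q|\le1/(1-\gamma)$, which includes $Q^{\pi_\theta}$. \citet{dalal} state their theorem for every $Q$ but use this normalization in the proof. Some normalization is needed, because the variance scales quadratically with $Q$. For a general $Q$, replace $1/(1-\gamma)$ by $\max|Q|$ in the constant $K$ below.

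\section{SoftTreeMax: Definitions and published bounds}

\textbf{Logits.} Let $d\ge1$ and $\theta\in\mathbb{R}^S$. Start a trajectory at $(s_0,a_0)=(s,a)$, draw all later actions from $\pi_b$, and set
\begin{equation}\label{eq:logit}
\ell_{s,a}=\sum_{t=0}^{d-1}\gamma^{t-d}r(s_t,a_t)+\theta(s_d).
\end{equation}

\textbf{The two variants.} For an inverse temperature $\beta>0$, the cumulative (C) and exponentiated (E) SoftTreeMax policies are
\[
\pi^{\mathrm C}_{d,\theta}(a|s)\propto\exp(\beta\,\bE\,\ell_{s,a}),\qquad
\pi^{\mathrm E}_{d,\theta}(a|s)\propto\bE\exp(\beta\,\ell_{s,a}).
\]
We denote their PG variances by $\VC_d$ and $\VE_d$, and put
\[
K=\frac{\beta^2}{(1-\gamma)^2}.
\]

\textbf{Published bounds.} The main theorem of \citet[Theorem~4.4]{dalal} asserts that
\begin{equation}\label{eq:published}
\VC_d\le 2A^2S^2\,K\,\lambda^{2(d-1)}.
\end{equation}
Its companion, their Theorem~4.7, assumes that rewards depend only on the state. It asserts that $\VE_d=O(\beta^2\alpha^{2d})$ for some $\alpha<1$, with $\alpha=\lambda$ if $B$ is reversible or the reward is constant.

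\section{Theoretical Analysis}

Lemma~\ref{lem:pair} and Theorem~\ref{thm:C} make up the whole main argument, and we prove them here in full. The complementary results are proved in Appendix~\ref{app:proofs}. The lemma applies to any softmax policy.

\begin{lemma}[Variance from pairs of actions]\label{lem:pair}
Let $\pi_\theta(a|s)\propto\exp f_{s,a}(\theta)$ and write $\nabla_\theta f_{s,a}=\beta p_{s,a}$. Draw $s\sim d_{\pi_\theta}$, and then draw $a,a'$ independently from $\pi_\theta(\cdot|s)$. Then
\[
\Var(X)\le\tfrac K2\,\bE\|p_{s,a}-p_{s,a'}\|^2,
\]
with equality if $Q\equiv1/(1-\gamma)$.
\end{lemma}

\begin{proof}
Differentiation gives $\nabla_\theta\log\pi_\theta(a|s)=\beta(p_{s,a}-\bar p_s)$, where $\bar p_s=\sum_b\pi_\theta(b|s)p_{s,b}$. Hence
\[
\Var(X)\le\bE\|X\|^2\le K\,\bE\|p_{s,a}-\bar p_s\|^2=\tfrac K2\,\bE\|p_{s,a}-p_{s,a'}\|^2 .
\]
The last step holds because, given $s$, the two vectors are independent copies with mean $\bar p_s$. If $Q\equiv1/(1-\gamma)$, then $\bE X=0$ and both inequalities are equalities.
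\end{proof}

\subsection{Variance of C-SoftTreeMax}

Let $\delta_d$ be the maximum of $\|T^{d-1}(u-u')\|$ over probability vectors $u,u'$.

\begin{theorem}[Variance decay of C-SoftTreeMax]\label{thm:C}
For every $\theta$ and every $d\ge1$,
\begin{equation}\label{eq:main}
\VC_d\le\tfrac K2\,\delta_d^2\le K\,\|T^{d-1}\|^2 .
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] If $B$ is normal, then $\VC_d\le K\lambda^{2(d-1)}$.
\item[(b)] For every $B$ and every $d\ge S-1$, we have $\VC_d\le K(2d)^{2(S-2)}\lambda^{2(d-S+1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Only the last term of \eqref{eq:logit} depends on $\theta$. So $p_{s,a}=\nabla_\theta\bE\,\theta(s_d)$ is the distribution of the leaf $s_d$, and
\[
p_{s,a}-p_{s,a'}=T^{d-1}\big(P(\cdot|s,a)-P(\cdot|s,a')\big).
\]
Lemma~\ref{lem:pair} and \eqref{eq:norms} now give \eqref{eq:main}.

(a) The restriction of a normal matrix to an invariant subspace is normal, so $\|T^{d-1}\|=\lambda^{d-1}$.

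(b) Put $n=d-1$ and $m=S-2$, so that $m\le n$. Given $v_0\in H$, define $v_1,\dots,v_{m+1}$ by
\[
Tv_k=\lambda_{k+2}v_k+v_{k+1}\qquad(0\le k\le m).
\]
Then $\|v_{k+1}\|_1\le2\|v_k\|_1$, and $v_{m+1}=\prod_{i=2}^S(T-\lambda_i)v_0=0$ by the Cayley--Hamilton theorem. Expand $T^nv_0$ by this rule. Each step either multiplies by an eigenvalue or raises the index. Thus $v_k$ occurs in $\binom nk$ terms, each with $n-k$ eigenvalue factors. Since $\sum_{k\le m}(2n)^k\le(2n+1)^m$,
\begin{equation}\label{eq:power}
\|T^nv_0\|_1\le\sum_{k=0}^m\binom nk\lambda^{n-k}2^k\|v_0\|_1\le(2d)^m\lambda^{n-m}\|v_0\|_1 .
\end{equation}
Taking $v_0=u-u'$ and using \eqref{eq:norms} gives $\delta_d^2\le2(2d)^{2m}\lambda^{2(n-m)}$.
\end{proof}

\textbf{Relation to the published theorem.} Part (a) is \eqref{eq:published} with $2A^2S^2$ replaced by $1$. Part (b) gives the claimed exponential rate with no added hypothesis: $\VC_d=O(\alpha^{2d})$ for every $\alpha>\lambda$. In particular $\VC_d=O(\lambda^d)$, which is the form announced in the introduction of \citet{dalal}. If $\lambda=0$, the variance vanishes for $d\ge S$.

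\textbf{Diagonalizable chains.} Suppose that $B^\top=W\Lambda W^{-1}$ with $\Lambda$ diagonal, and put $\kappa=\|W\|\|W^{-1}\|$. The eigenvectors for $\lambda_2,\dots,\lambda_S$ span $H$, so $\|T^n\|\le\kappa\lambda^n$. Then \eqref{eq:main} gives
\begin{equation}\label{eq:kappa}
\VC_d\le\kappa^2K\lambda^{2(d-1)},
\end{equation}
and \eqref{eq:published} holds whenever $\kappa^2\le2A^2S^2$. If $B$ is reversible with respect to $\mu$, we can take $W=D(\mu)^{1/2}U$ with $U$ orthogonal, and then $\kappa^2=\max\mu/\min\mu$.

\textbf{Where the original proof uses normality.} Appendix~A.4 of \citet{dalal} writes $B=\ones\mu^\top+\sum_{i\ge2}\lambda_iE_i$ with rank-one spectral projections $E_i$, and then takes $\|E_i\|_F=1$. A rank-one projection has trace $1$. By the Cauchy--Schwarz inequality its Frobenius norm is at least $1$, with equality only if it is Hermitian. If all the $E_i$ are Hermitian, then $B=I+\sum_{i\ge2}(\lambda_i-1)E_i$ is a linear combination of commuting Hermitian matrices, and so it is normal. Part (a) therefore covers every chain for which that step is valid. For other chains the conclusion itself can fail.

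\begin{proposition}[Failure of the published bound]\label{prop:false}
There are two-action MDPs with $r\equiv1$, $\theta=0$, $Q=Q^{\pi_\theta}$, and $B$ irreducible and aperiodic, of each of the following kinds.
\begin{enumerate}
\item[(a)] $S=3$ and $\lambda=0$, but $\VC_2=K/8$.
\item[(b)] $S=3$, $B$ is reversible with distinct nonzero eigenvalues, and \eqref{eq:published} fails at $d=2$.
\item[(c)] $S\ge3$ and $\lambda\in(0,1)$ are arbitrary, and $\VC_d=\Omega(d^{2(S-2)}\lambda^{2d})$ as $d\to\infty$.
\end{enumerate}
\end{proposition}

In example (a), the right side of \eqref{eq:published} is zero. Example (b) shows that assuming simple eigenvalues or reversibility does not repair \eqref{eq:published}. Example (c) shows that no constant repairs it, even one that depends on the MDP, and that the power of $d$ in Theorem~\ref{thm:C}(b) is optimal.

\textbf{Optimality for each chain.} No bound in terms of $B$, $d$, $\beta$ and $\gamma$ can improve the first inequality in \eqref{eq:main} by more than a factor of three.

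\begin{proposition}[Tightness]\label{prop:tight}
For every $B$ and $d$, there are a three-action MDP and a behavior policy with $P^{\pi_b}=B$ for which $\VC_d\ge K\delta_d^2/6$ at $\theta=0$ and $Q=Q^{\pi_\theta}$.
\end{proposition}

\subsection{Variance of E-SoftTreeMax}\label{sec:E}

In this subsection rewards depend only on the state, as in the published statement. Lemma~\ref{lem:pair} applies with $f_{s,a}=\log\bE\,e^{\beta\ell_{s,a}}$, which gives
\begin{equation}\label{eq:tilt}
p_{s,a}(y)=\frac{\bE\big[e^{\beta\ell_{s,a}}\,1_{\{s_d=y\}}\big]}{\bE\,e^{\beta\ell_{s,a}}}.
\end{equation}
This is again the leaf distribution, now with each trajectory weighted by $e^{\beta\ell_{s,a}}$. The factor $\gamma^{-d}$ in \eqref{eq:logit} can make these weights strong enough to prevent mixing.

\begin{proposition}[No decay in general]\label{prop:Efalse}
There is a three-state, two-action MDP, with $B$ symmetric, irreducible and aperiodic, such that $\inf_d\VE_d>0$ at $\theta=0$ and $Q=Q^{\pi_\theta}$, for all $\beta>0$ and $\gamma\in(0,1)$.
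\end{proposition}

Thus Theorem~4.7 of \citet{dalal} also needs a further hypothesis. Either of the following suffices.

\begin{theorem}[Variance decay of E-SoftTreeMax]\label{thm:E}\leavevmode
\begin{enumerate}
\item[(a)] If all entries of $B$ are positive, then $\VE_d\le K(1-\eta)^{2(d-1)}$, where $\eta=\min_{x,x',y}B(x,y)/B(x',y)$.
\item[(b)] Suppose that the reward is constant, or that the coefficients $\gamma^{t-d}$ in \eqref{eq:logit} are replaced by $\gamma^t$. Fix the MDP, $\pi_b$, $\beta$ and $\theta$. Then $\VE_d=O(\alpha^{2d})$ for every $\alpha>\lambda$. If $\lambda>0$ and $B$ is diagonalizable (for example, reversible), this also holds for $\alpha=\lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof outline]
The weighted trajectory is a Markov chain whose kernels do not depend on the root action. In (a), each kernel contracts zero-sum vectors by $1-\eta$. In (b), it suffices to treat $\theta=0$, where the kernels differ from $B$ by summable errors. Lemma~\ref{lem:pair} finishes both cases. The full proof is in Appendix~\ref{app:E}.
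\end{proof}

\section{Related Work}

\textbf{Tree expansion.} The policies, and the idea that their variance is governed by the mixing of the behavior chain, are due to \citet{dalal}. Our formula for the score is the standard softmax derivative, which their Lemmas~4.3 and~4.6 give in matrix form. Taking the difference of two actions plays the role of their cancellation of the stationary term. \citet{koren} study a different lookahead update and analyze its stationary points.

\textbf{Ergodicity coefficients.} The norm of a stochastic matrix on zero-sum vectors is a classical quantity. See \citet{dobrushin} for $\ell_1$, \citet{seneta} for the Euclidean norm, and \citet{ipsen} for a survey.

\textbf{Powers of non-normal matrices.} Estimates like \eqref{eq:power} are known, and we claim no novelty for it. \citet{szehr} obtain such estimates from the Schur form and from a functional calculus, and \citet{jerison} obtains them from companion matrices. The recursion we use is the discrete form of Putzer's method \citep{putzer,elaydi}. The chains in Proposition~\ref{prop:false} are the textbook winning streak and biased walk \citep{levin}. \citet[Section~2]{jerison} uses closely related chains to separate mixing time from relaxation time.

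\textbf{Weighted chains.} The normalization in Appendix~\ref{app:E} is a Doob transform, which \citet{dalal} also use. Combining it with a minorization, as in Theorem~\ref{thm:E}(a), is standard for Feynman--Kac models \citep[Chapter~4]{delmoral}. Proposition~\ref{prop:Efalse} parallels the known fact that an ergodic signal need not have a stable filter; see \citet{chigansky}.

\section{Discussion and Future Work}

The variance of SoftTreeMax is controlled by how much the leaf distribution depends on the first action. For the cumulative variant, the second eigenvalue gives the worst-case exponential rate at which this dependence disappears. At a fixed depth, however, the variance can be of order $K$ even when $\lambda_2=0$. For choosing a behavior policy at a given depth, \eqref{eq:main} and Proposition~\ref{prop:tight} point to $\delta_d$ as the quantity to minimize. For the exponentiated variant, it remains to characterize the chains and rewards for which the variance decays.

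\section*{Limitations}

Like the original analysis, ours concerns finite MDPs, tabular parameters and exact expectations over the tree. Our bounds also apply to $\bE\|X\|^2$, so the mean gradient shrinks along with the variance, and they do not by themselves imply faster learning. We do not examine the bias theorem or the experiments of \citet{dalal}.

\appendix
\section*{Appendix}
\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:false} -- Failure of the published bound}\label{app:false}

\begin{proof}
With $r\equiv1$ and $\theta=0$, the policy is uniform and $Q^{\pi_\theta}\equiv1/(1-\gamma)$. For two actions, the equality case of Lemma~\ref{lem:pair} reads
\begin{equation}\label{eq:exact}
\VC_d=\tfrac K4\,\bE_s\|p_{s,1}-p_{s,2}\|^2 .
\end{equation}
The states are $1,\dots,S$. Each chain below is irreducible and has a self-loop, so it is aperiodic.

(a) Let one action reset the state to $1$, and let the other advance $s$ to $\min(s+1,S)$. For $S=3$ and uniform $\pi_b$,
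\[
B=\frac12\begin{pmatrix}1&1&0\\1&0&1\\1&0&1\end{pmatrix}.
\]
Every row of $B^2$ equals $(\frac12,\frac14,\frac14)$, so $\lambda=0$. At depth $2$, from any root, the two leaf distributions are $(\frac12,\frac12,0)$ and $(\frac12,0,\frac12)$. Their squared distance is $\frac12$, and \eqref{eq:exact} gives $\VC_2=K/8$.

(b) Let $S=3$. The action ``left'' sends $s$ to $\max(s-1,1)$, and ``right'' sends $s$ to $\min(s+1,3)$. If $\pi_b$ goes right with probability $\varepsilon$, then
\[
B=\begin{pmatrix}1-\varepsilon&\varepsilon&0\\1-\varepsilon&0&\varepsilon\\0&1-\varepsilon&\varepsilon\end{pmatrix}.
\]
This birth-and-death chain is reversible. Its trace is $1$ and its determinant is $-\varepsilon(1-\varepsilon)$, so its eigenvalues are $1$ and $\pm\sqrt{\varepsilon(1-\varepsilon)}$.

Take $\varepsilon=10^{-3}$ and uniform $\nu$. The uniform policy has a symmetric transition matrix, so $d_{\pi_\theta}$ is uniform. At root $2$ and depth $2$, the leaf distributions are the first and third rows of $B$. Their first coordinates differ by $1-\varepsilon$, so \eqref{eq:exact} gives $\VC_2\ge K(1-\varepsilon)^2/12>0.083K$. The right side of \eqref{eq:published} is $72K\varepsilon(1-\varepsilon)<0.072K$.

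(c) Take the MDP of (a) on $S$ states with uniform $\pi_b$, but let each action fail with probability $\rho\in(0,1)$ and leave the state unchanged. The vectors $w_k=e_k-e_{k+1}$, for $1\le k<S$, form a basis of $H$. With $w_S=0$ and $c=(1-\rho)/2$,
\[
Tw_k=\rho w_k+c\,w_{k+1}.
\]
Hence $\lambda=\rho$. At root $1$, the two leaf distributions differ by $(1-\rho)T^{d-1}w_1$. For $d\ge S-1$, the coefficient of $w_{S-1}$ in $T^{d-1}w_1$ is $\binom{d-1}{S-2}c^{S-2}\rho^{d-S+1}$, and no other $w_k$ has a nonzero last coordinate. Take $\nu=e_1$, so that $d_{\pi_\theta}(1)\ge1-\gamma$. Then \eqref{eq:exact} gives
\[
\VC_d\ge\tfrac K4(1-\gamma)(1-\rho)^2\left[\binom{d-1}{S-2}c^{S-2}\rho^{d-S+1}\right]^2=\Omega\big(d^{2(S-2)}\rho^{2d}\big).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tight} -- Tightness}

\begin{proof}
Let $u,u'$ attain $\delta_d$. From every state, action $1$ draws the next state from $u$, action $2$ draws it from $u'$, and action $3$ moves according to $B$. Let $\pi_b$ always choose action $3$, and take $r\equiv1$ and $\theta=0$. Then $P^{\pi_b}=B$, the policy is uniform, and Lemma~\ref{lem:pair} holds with equality.

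At every root, $\|p_{s,1}-p_{s,2}\|=\delta_d$. By the triangle inequality, the other two distances sum to at least $\delta_d$, so their squares sum to at least $\delta_d^2/2$. Each unordered pair of distinct actions has probability $2/9$. Hence $\VC_d\ge\frac K2\cdot\frac29\cdot\frac32\,\delta_d^2=K\delta_d^2/6$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:Efalse} -- No decay in general}

\begin{proof}
Take the left/right MDP of Appendix~\ref{app:false}(b) with $\varepsilon=\frac12$, state rewards $(1,0,1)$ and $\nu=e_2$. Then $B$ is symmetric and $\lambda=\frac12$. Put $\omega_t=\exp(-\beta\gamma^{t-d})$, and note that
\[
\sum_{t=1}^{d-1}\omega_t\le\sigma:=\sum_{k\ge1}\exp(-\beta\gamma^{-k})<\infty .
\]
By \eqref{eq:tilt}, $p_{2,\mathrm{left}}$ is proportional to the vector obtained from $x=e_1$ by applying, for $t=1,\dots,d-1$, the map
\[
x\mapsto2B^\top D(1,\omega_t,1)\,x=(x_1+\omega_tx_2,\ x_1+x_3,\ x_3+\omega_tx_2)^\top .
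\]
This map preserves both $x_1-x_3=1$ and $0\le x_2\le x_1+x_3$. It therefore multiplies $x_1+x_3$ by at most $1+2\omega_t$, and the final vector has total mass at most $2e^{2\sigma}$. After normalization, $p_{2,\mathrm{left}}(1)-p_{2,\mathrm{left}}(3)\ge e^{-2\sigma}/2$.

The MDP and the policy are invariant under exchanging states $1$ and $3$ together with the two actions. So $p_{2,\mathrm{right}}$ is the mirror image of $p_{2,\mathrm{left}}$, and their squared distance is at least $e^{-4\sigma}/2$. By the same symmetry, both actions at state $2$ have probability $\frac12$ and the same action value $q$. The next state has reward $1$, so $q\ge\gamma$.

Given $s=2$, the estimator thus equals $\pm\frac12\beta q\,(p_{2,\mathrm{left}}-p_{2,\mathrm{right}})$ with equal probabilities. Since $d_{\pi_\theta}(2)\ge1-\gamma$, the law of total variance gives
\[
\VE_d\ge\tfrac18(1-\gamma)\beta^2\gamma^2e^{-4\sigma}\qquad\text{for every }d\ge1.\qedhere
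\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:E} -- Variance decay of E-SoftTreeMax}\label{app:E}

\begin{proof}
Up to a factor that cancels in \eqref{eq:tilt}, the weight of a trajectory is $\prod_{t=1}^dg_t(s_t)$. Here $g_d=e^{\beta\theta}$, and for $t<d$ we have $g_t=\exp(\beta\gamma^{t-d}r)$, or $g_t=\exp(\beta\gamma^tr)$ with the modified coefficients. Define $h_d=g_d$ and, for $1\le t<d$,
\[
h_t(x)=g_t(x)\,(Bh_{t+1})(x),\qquad B_t(x,y)=\frac{B(x,y)\,h_{t+1}(y)}{(Bh_{t+1})(x)} .
\]
Each $B_t$ is stochastic and does not depend on $(s,a)$. By telescoping,
\[
\prod_{t=1}^dg_t(s_t)\prod_{t=1}^{d-1}B(s_t,s_{t+1})=h_1(s_1)\prod_{t=1}^{d-1}B_t(s_t,s_{t+1}).
\]
Let $u_{s,a}$ be the probability vector with $u_{s,a}(x)\propto P(x|s,a)h_1(x)$. Summing over trajectories gives
\begin{equation}\label{eq:product}
p_{s,a}-p_{s,a'}=B_{d-1}^\top\cdots B_1^\top(u_{s,a}-u_{s,a'}).
\end{equation}

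(a) Let $b(y)=\max_xB(x,y)$. Since $\eta\,b(y)\le B(x,y)\le b(y)$, we have $B_t(x,y)\ge\eta\,\xi_t(y)$, where $\xi_t(y)=b(y)h_{t+1}(y)/(b^\top h_{t+1})$ is a probability vector. So $B_t-\eta\ones\xi_t^\top$ is nonnegative with row sums $1-\eta$, and its transpose agrees with $B_t^\top$ on $H$. Hence $\|B_t^\top v\|_1\le(1-\eta)\|v\|_1$ for $v\in H$. By \eqref{eq:product}, $\|p_{s,a}-p_{s,a'}\|_1\le2(1-\eta)^{d-1}$. Now apply \eqref{eq:norms} and Lemma~\ref{lem:pair}.

(b) A constant reward cancels from the policy whatever its coefficients, so we may assume that the coefficients are $\gamma^t$. By Lemma~\ref{lem:pair}, it suffices to show that $\|p_{s,a}-p_{s,a'}\|=O(\alpha^d)$. The leaf distributions for a general $\theta$ are the images of those for $\theta=0$ under $p\mapsto D(e^{\beta\theta})p/(p^\top e^{\beta\theta})$. This map does not depend on $d$, and it is smooth, hence Lipschitz, on the simplex. So we may also assume that $\theta=0$.

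Now $1\le h_{t+1}\le\exp(\beta\gamma^{t+1}/(1-\gamma))$ in every coordinate, so $B_t-B=O(\gamma^t)$ uniformly in $d$. For each $\alpha$ in the statement we have $\|T^n\|=O(\alpha^n)$, by \eqref{eq:power} or by the estimate preceding \eqref{eq:kappa}. Therefore $\|v\|_*=\sup_{n\ge0}\alpha^{-n}\|T^nv\|$ is a norm on $H$, and $\|Tv\|_*\le\alpha\|v\|_*$. All norms on $H$ are equivalent, so $\|B_t^\top v\|_*\le\alpha(1+C\gamma^t)\|v\|_*$ for a constant $C$ independent of $t$ and $d$. In this norm, the product in \eqref{eq:product} has operator norm at most $\alpha^{d-1}e^{C/(1-\gamma)}$ on $H$. This gives $\|p_{s,a}-p_{s,a'}\|=O(\alpha^d)$.
\end{proof}

\end{document}
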